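\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,times,geometry,enumitem,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\setlist[enumerate]{itemsep=0mm,label=(\alph*)}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dx}{d_{\X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}_\rho}
\newcommand{\gta}{G^+_{\theta,\alpha}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

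\title{On Transfer Operators for Products of Random Matrices\\ Driven by a Markov Chain with a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study products $M(\xi_n)\cdots M(\xi_1)$ of invertible $d\times d$ matrices, where $(\xi_n)$ is a stationary Markov chain on a standard Borel space with a spectral gap on a weighted $L^2$ space. This class includes the geometrically ergodic chains, as well as chains whose transition probabilities are singular at all times. When $M$ is strongly irreducible and contracting, we construct a Banach space containing the H\"older functions on which the transfer operator $\cL_t$ has a simple dominant eigenvalue for small imaginary $t$. If $d\ge2$, its spectral radius is less than one for every imaginary $t\ne0$. No continuity or integrability of $M$ is assumed. For strongly irreducible $M$, both the gap of the chain and the contracting property are necessary for this decomposition. Under a weighted second moment condition we deduce a central limit theorem and, for $d\geq2$, a local limit theorem.
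\end{abstract}

\section{Introduction}\label{sec:intro}

Much of what is known about the growth of random matrix products comes from the spectrum of one family of operators. When the transfer operator $\cL_t$ has a simple dominant eigenvalue $\beta(t)$ for small $t$, the expansion of $\beta$ at zero gives the Lyapunov exponent and the size of the fluctuations. Le Page \cite{LP} established this for strongly irreducible, contracting i.i.d.\ products with an exponential moment. For i.i.d.\ products with such a moment, Barrientos and Malicet \cite{BM} have recently shown that simplicity of the top exponent suffices. Benoist and Quint \cite{BQ} proved the i.i.d.\ central limit theorem under a second moment, by a martingale method.

For Markovian products, Wang and Steinsaltz \cite{WS} obtain the decomposition $\cL_t=\beta(t)\cQ(t)+\cR(t)$ for small imaginary $t$, when the chain has finitely many states and every transition is allowed. The closest results that we know for general state spaces are those of Bougerol \cite{B} and of Duarte and Klein \cite{DK}. They assume that the chain is uniformly ergodic, and that the matrices have exponential moments or are bounded. In a different direction, Park and Piraino \cite{PP} treat typical fibre-bunched cocycles over subshifts of finite type. For products of scalars much less is required: a spectral gap of the chain on $L^2$ is enough \cite{HP,FHL}.

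The obstacle to such a result for matrices is that a chain with a gap on $L^2$ need not regenerate. Its transition probabilities may be singular, and the two ends of a path may determine everything in between. We then have no estimates that are uniform in the initial state. Nor can we resample one factor while holding the others fixed, which is how Gou\"ezel \cite{Gou} and P\'eneau \cite{Pen} prove exponential bounds for independent products without moment conditions.

In this article we show that the spectral gap of the chain nevertheless passes to the transfer operators. Our main result is Theorem~\ref{thm:main}. It concerns any stationary chain with a gap on a weighted $L^2$ space (Definition~\ref{def:gap}), and any measurable function of its state with values in $GL(d,\R)$ that is strongly irreducible and contracting (Definition~\ref{def:sic}). It gives the decomposition for small imaginary $t$ and, if $d\ge2$, spectral radius below one for all imaginary $t\neq0$. The finite state space, the positivity of the transitions and the boundedness of the matrices in \cite{WS} are all removed, and no moment condition takes their place. We know of no earlier result in this generality even for bounded matrices. The proof has the following elements:
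\begin{enumerate}
\item properness of the conditional laws of the limit directions (Propositions~\ref{prop:proper} and~\ref{prop:limit});
\item exponential contraction, expressed as an operator bound over the chain (Theorem~\ref{thm:contract});
\item a function space adapted to this contraction, and a Lasota--Yorke inequality on it (Theorem~\ref{thm:LY});
\item a cancellation estimate for $t\ne0$ (Proposition~\ref{prop:nonarith}).
\end{enumerate}

The main new step is (b). We discard badly aligned blocks of the product by a procedure modelled on Gou\"ezel's pivotal times. Instead of resampling, we sum over all possible records of the procedure, as in a Peierls argument. Each discarded block is blamed either on its past or on its future, and the two kinds are estimated separately, one with the chain and one with its time reversal. The blocks that remain are handled by a form of the avalanche principle \cite{GS}.

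Step (a) adapts the martingale method of Furstenberg and Guivarc'h--Raugi; see \cite{BL}, and \cite{Gui,B} for Markovian products. Our use of a weak norm is in the spirit of \cite{KL,HP}. The use of cross-ratios in (d) is familiar from proofs of non-arithmeticity such as \cite{GU}.

Steps (a) and (b) occupy Section~\ref{sec:mkv}, step (c) Section~\ref{sec:to}, and the spectral theorems Section~\ref{sec:spec}. Section~\ref{sec:limit} derives limit theorems under moment conditions, including a central limit theorem in which irreducibility and contraction are replaced by simplicity of the top exponent. Our function space is in general larger than a H\"older space. Our matrices depend only on the current state, so we do not recover the results of \cite{PP}.

\section{Notation and Definitions}\label{sec:not}

Let $E$ be a standard Borel space, $K$ a Markov kernel on $E$ with invariant probability $\pi$, and $(\xi_n)_{n\in\mathbb Z}$ the stationary chain. We write $K^*$ for the kernel of the reversed chain, $\mE_\xi$ for expectation given $\xi_0=\xi$, and $\Pi f=\pi(f)\one$.

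\begin{defn}\label{def:gap}
Let $V:E\to(0,\infty)$ be measurable with $\pi(V+V^{-1})<\infty$, and put $H=L^2(V^{-1}\pi)$. The chain \emph{has a spectral gap} if $K$ is bounded on $H$ and there are $C_0\geq1$ and $\lambda\in(0,1)$ such that
\begin{equation}\label{G}\tag{G}
\|K^n-\Pi\|_H\le C_0\lambda^n,\qquad n\ge0.
\end{equation}
\end{defn}

The dual of $H$ under the pairing $\pi(hf)$ is $H'=L^2(V\pi)$, and $K^*$ satisfies \eqref{G} on $H'$. We enlarge $C_0$ so that it also bounds $\|\one\|_H$, $\|\one\|_{H'}$ and all $\|K^n\|_H$. Thus $\pi(|f|)\le C_0\|f\|_H$. Condition \eqref{G} implies that the chain is ergodic, and we assume it throughout.

\begin{rmk}
A geometrically ergodic chain has a function $V\ge1$ with $\pi(V)<\infty$ and $|K^n(\xi,\cdot)-\pi|(V)\le Cr^nV(\xi)$ for almost every $\xi$, where $r<1$ \cite[Chapters 15--16]{MT}. By the Cauchy--Schwarz inequality,
\[
|(K^n-\Pi)f|^2\le Cr^n\,V\,(K^n+\Pi)(|f|^2/V).
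\]
Dividing by $V$ and integrating gives \eqref{G}.

For an example of another kind, let a countable group act on a non-atomic standard probability space, preserving the measure. Let $(e_n)$ be i.i.d.\ group elements, $y_n=e_ny_{n-1}$ and $\xi_n=(e_n,y_n)$. Then \eqref{G} holds with $V=1$ whenever the averaging operator has norm less than one on mean-zero $L^2$ functions. This is so for every ergodic action of a Kazhdan group, if the support of $e_1$ generates the group and contains the identity. Here every $K^n(\xi,\cdot)$ is singular with respect to $\pi$.
\end{rmk}

Let $M:E\to GL(d,\R)$ be measurable, and put
\[
\psi_{a,b}=M(\xi_b)\cdots M(\xi_{a+1}),\qquad \psi_n=\psi_{0,n},\qquad
\ell=1+\log\max\{\|M\|,\|M^{-1}\|\}.
\]
When $\ell$ is integrable, $\gamma=\lim n^{-1}\mE\log\|\psi_n\|$ is the Lyapunov exponent. Where moments are needed, we use the condition
\begin{equation}\label{M}\tag{M$_p$}
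\int\ell^p\,(V+V^{-1})\,d\pi<\infty ,
\end{equation}
which for $V=1$ is the usual $p$-th moment condition.

Points of $\X=\R P^{d-1}$ are represented by unit vectors, $A\cdot x=Ax/\|Ax\|$, and $\dx(x,y)=\|x\wedge y\|$. For an invertible matrix $A$, let $q(A)=\|{\wedge^2}A\|/\|A\|^2$ be the ratio of its second singular value to its first. Choose measurably top left and right singular vectors $u(A)$ and $s(A)$, so that $A/\|A\|$ is within $q(A)$ of $u(A)s(A)^T$. Then
\begin{equation}\label{eq:svd}
|\ip{s(A)}{x}|\le\frac{\|Ax\|}{\|A\|}\le|\ip{s(A)}{x}|+q(A),\qquad
\dx(A\cdot x,A\cdot y)\le\frac{\|{\wedge^2}A\|\,\dx(x,y)}{\|Ax\|\,\|Ay\|}.
\end{equation}

\begin{defn}\label{def:sic}
We call $M$ \emph{strongly irreducible} if there is no measurable assignment $\xi\mapsto\cW(\xi)$ of non-empty finite sets of subspaces of a fixed dimension $l$, $0<l<d$, such that $M(\xi_1)\cW(\xi_0)=\cW(\xi_1)$ almost surely. We call $M$ \emph{contracting} if the sequence $1/q(\psi_n)$ is not tight. For $d=1$ we put $q=0$ and regard both conditions as satisfied.
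\end{defn}

\begin{defn}
A measurable family $(\nu_\xi)$ of probability measures on $\X$ is \emph{proper} if, for almost every $\xi$, the measure $\nu_\xi$ gives mass zero to every hyperplane.
\end{defn}

We often take the supremum of a Borel function over a standard Borel parameter. Such a supremum is universally measurable, and can be approached almost everywhere along Borel selections, by the Jankov--von Neumann theorem \cite[Sections 18 and 29]{Kec}. Null sets of states are ignored, since from almost every state the chain avoids them.

\section{Markovian Products of Matrices}\label{sec:mkv}

The aim of this section is Theorem~\ref{thm:contract}. We take $d\ge2$, the case $d=1$ being trivial.

\begin{prop}\label{prop:proper}
If $M$ is strongly irreducible, there is a proper family $(\nu_\xi)$ such that
\begin{equation}\label{eq:stat}
\mE[M(\xi_1)\nu_{\xi_0}\mid\xi_1]=\nu_{\xi_1}.
\end{equation}
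\end{prop}

\begin{proof}
The measurable families of probability measures form a convex weak-$*$ compact subset of the dual of $L^1(\pi;C(\X))$. The left side of \eqref{eq:stat} defines an affine self-map of this set, adjoint to the contraction $f\mapsto\mE_\xi f(\xi_1,M(\xi_1)\cdot x)$. The Markov--Kakutani theorem gives a fixed point.

Let $l$ be least such that $m(\xi)=\sup_{\dim W=l}\nu_\xi(W)$ is not almost everywhere zero, and suppose $l<d$. By \eqref{eq:stat}, $m\le K^*m$. The two sides have the same integral, so they are equal, and \eqref{G} shows that $m$ is a positive constant. Distinct $l$-dimensional subspaces meet in a $\nu_\xi$-null set, so only finitely many have mass above $m/2$. Hence the set $\cW(\xi)$ of those with mass $m$ is finite and non-empty.

For $W\in\cW(\xi_1)$, the variable $\nu_{\xi_0}(M(\xi_1)^{-1}W)$ is at most $m$ and has conditional mean $m$ given $\xi_1$. Therefore $M(\xi_1)^{-1}\cW(\xi_1)\subset\cW(\xi_0)$ almost surely. The cardinalities of the two sets have the same law, so the sets are equal. This contradicts strong irreducibility.
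\end{proof}

Put $D(\mu)=\iint\dx\,d\mu\,d\mu$, and define
\[
\eta_\xi(\delta)=\sup_{\|v\|=1}\nu_\xi\{x:|\ip vx|\le\delta\},\qquad
c(\xi)=\min_{v,v'}\iint|\ip{v\wedge v'}{x\wedge y}|\,\nu_\xi(dx)\nu_\xi(dy),
\]
the minimum being over orthonormal pairs. By properness and compactness, $\eta_\xi(\delta)\to0$ as $\delta\to0$, and $c(\xi)>0$. If $v,v'$ are the first two right singular vectors of $A$, then $\dx(A\cdot x,A\cdot y)\ge q(A)|\ip{v\wedge v'}{x\wedge y}|$. Together with \eqref{eq:svd} this gives
\begin{equation}\label{eq:D}
c(\xi)\,q(A)\le D(A\nu_\xi)\le2\eta_\xi(\delta)+q(A)\delta^{-2}.
\end{equation}

\begin{prop}\label{prop:limit}
Let $M$ be strongly irreducible and contracting. There are random points $u$ and $s$ of $\X$, determined by $(\xi_k)_{k\le0}$ and $(\xi_k)_{k\ge0}$ respectively, such that
\[
q(\psi_n)\to0,\qquad u(\psi_{-n,0})\to u,\qquad s(\psi_n)\to s\qquad\text{in probability.}
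\]
Their conditional laws $\nu_\xi$ and $\nu^*_\xi$ given $\xi_0=\xi$ are proper. If $u_n$ denotes $u$ shifted by $n$ time steps, then $u_{n+1}=M(\xi_{n+1})\cdot u_n$.
\end{prop}

\begin{proof}
By \eqref{eq:stat}, $\mu_n=\psi_{-n,0}\nu_{\xi_{-n}}$ is a measure-valued martingale for the filtration $\sigma(\xi_{-n},\dots,\xi_0)$. It converges weakly almost surely to some $\mu_\infty$, whose shift by one step is $M(\xi_1)\mu_\infty$. By ergodicity, $\mu_\infty$ is a point mass with probability zero or one.

In the first case $1/D(\mu_n)$ is tight. The upper bound in \eqref{eq:D} then shows that $1/q(\psi_{-n,0})$ is tight, which is excluded. So $\mu_\infty=\delta_u$, and $u$ has conditional law $\mu_0=\nu_{\xi_0}$. The lower bound in \eqref{eq:D} gives $q(\psi_{-n,0})\to0$ in probability. By \eqref{eq:svd} with $y=s(A)$,
\[
\int\dx(x,u(\psi_{-n,0}))\,\mu_n(dx)\le\eta_{\xi_{-n}}(\delta)+q(\psi_{-n,0})/\delta
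\]
for every $\delta>0$. Hence $u(\psi_{-n,0})\to u$ in probability.

For $s$, repeat both proofs with time reversed and the matrices transposed. We start from a family with $\mE[M(\xi_1)^T\nu^*_{\xi_1}\mid\xi_0]=\nu^*_{\xi_0}$ and use the martingale $\psi_n^T\nu^*_{\xi_n}$. The hypotheses carry over, by taking orthogonal complements and because $q(A^T)=q(A)$.
\end{proof}

Since $u$ and $s$ are independent given $\xi_0$, properness gives $\ip us\ne0$ almost surely. By \eqref{eq:svd}, for a fixed $x$ and for $x=u$,
\begin{equation}\label{eq:norm}
\|\psi_nx\|/\|\psi_n\|\to|\ip xs|>0\quad\text{in probability.}
\end{equation}

\begin{rmk}\label{rmk:finite}
The setting of \cite{WS} satisfies our hypotheses. There $E$ is finite and $K$ is positive, so \eqref{G} holds, and the semigroup generated by the matrices is strongly irreducible and contracting in the usual sense. If $M(j)\cW(i)=\cW(j)$ for all $i,j$, then $\cW(i)$ does not depend on $i$ and is invariant under the semigroup. So $M$ is strongly irreducible.

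By irreducibility and compactness, there are a finite set $\Lambda$ of products and $c>0$ with $\max_{B\in\Lambda}\|ABA'\|\ge c\|A\|\|A'\|$ for all $A,A'$. The maximising $B$ has $q(ABA')\le Cq(A')$, and there are products $A'$ with $q(A')$ arbitrarily small. Each word has conditional probability bounded below at every stage, so $\liminf q(\psi_{-n,0})=0$ almost surely. By \eqref{eq:D}, $\mu_\infty$ is a point mass and then $q(\psi_{-n,0})\to0$. Thus $M$ is contracting.
\end{rmk}

For $\delta\in(0,1)$, $\eps=\delta^8/16$ and $N\ge1$, define sublinear operators on non-negative functions by
\begin{align*}
Uf(\xi)&=\sup_{v_1,v_2\in\X}\mE_\xi\Bigl[f(\xi_N);\ q(\psi_N)>\eps\ \text{ or }\ \min_i|\ip{s(\psi_N)}{v_i}|<\delta\Bigr],\\
U'h(\xi)&=\sup_{v_1,v_2\in\X}\mE_\xi\Bigl[h(\xi_{-N});\ \min_i|\ip{u(\psi_{-N,0})}{v_i}|<\delta\Bigr].
\end{align*}
These operators need not have small norm, but they do once the chain is allowed to mix on both sides.

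\begin{lemma}\label{lem:U}
Let $M$ be strongly irreducible and contracting. We can choose $\delta$ and $N$ so that, for all $f,h\ge0$,
\[
\|K^NUK^Nf\|_H\le\frac{\|f\|_H}{18^4C_0},\qquad
\|K^{*N}U'K^{*N}h\|_{H'}\le\frac{\|h\|_{H'}}{18^4C_0}.
\]
\end{lemma}

\begin{proof}
The operator $U$ is monotone and subadditive, and $Uf\le K^Nf$. With $f_1=|K^Nf-\Pi f|$ we therefore have $K^NUK^Nf\le\pi(f)K^NU\one+K^{2N}f_1$. Applying \eqref{G} to $f$ and to $U\one\le\one$ gives
\[
\|K^NUK^Nf\|_H\le2C_0^3\bigl(\pi(U\one)+\lambda^N\bigr)\|f\|_H .
\]
By Proposition~\ref{prop:limit},
\[
\limsup_{N\to\infty}\pi(U\one)\le2\int\sup_{\|v\|=1}\nu^*_\xi\{x:|\ip vx|\le2\delta\}\,\pi(d\xi),
\]
and the right side tends to zero with $\delta$. The same argument applies to $U'$. Choose first $\delta$ and then $N$.
\end{proof}

Put $g(\xi,x)=-\log\|M(\xi)^{-1}x\|$. Then $|g|\le\ell$, and for $n\ge1$
\[
g(\xi_n,\psi_n\cdot x)=\log\|\psi_nx\|-\log\|\psi_{n-1}x\|.
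\]
We measure the distance between two trajectories by
\[
\Delta_n(x,y)=\min\bigl\{1,\ \dx(\psi_n\cdot x,\psi_n\cdot y)+|g(\xi_n,\psi_n\cdot x)-g(\xi_n,\psi_n\cdot y)|\bigr\},
\]
and set $T_nf(\xi)=\sup_{x,y}\mE_\xi[\Delta_n(x,y)f(\xi_n)]$.

\begin{thm}\label{thm:contract}
Let $M$ be strongly irreducible and contracting. There are $C$ and $\kappa\in(0,1)$ such that $\|T_nf\|_H\le C\kappa^n\|f\|_H$ for all $f\ge0$ and $n\ge0$.
\end{thm}

\begin{proof}
Fix $\delta,\eps,N$ as in Lemma~\ref{lem:U} and let $m=\lfloor n/3N\rfloor$. Since $T_nf\le K^nf$, we may assume $m\ge1$. By duality and measurable selection, it suffices to show that
\begin{equation}\label{eq:goal}
\mE[h(\xi_0)\Delta_n(x,y)f(\xi_n)]\le C2^{-m/2}
\end{equation}
whenever $h,f\ge0$, $\|h\|_{H'}=\|f\|_H=1$, and $x,y$ are Borel functions of $\xi_0$.

\emph{Step 1: discarding blocks.} For $1\le j\le m$ put $a_j=(3j-2)N$, $b_j=(3j-1)N$ and $A_j=\psi_{a_j,b_j}$. For $1\le i<j\le m$ put $L_{ij}=\psi_{b_i,a_j}$, and define the events
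\begin{align*}
\mathsf B_{ij}&=\{\|L_{ij}u(A_i)\|<\delta\|L_{ij}\|\},\\
\mathsf F_{ij}&=\{q(A_j)>\eps\}\cup\{|\ip{s(A_j)}{L_{ij}\cdot u(A_i)}|<\delta\}.
\end{align*}
We add two end markers, $0$ and $m+1$. For $1\le j\le m$, let $\mathsf F_{0j}$ be the union of the two events obtained by putting $\psi_{a_j}\cdot x$ and $\psi_{a_j}\cdot y$ in place of $L_{ij}\cdot u(A_i)$. For $1\le i\le m$, let $\mathsf B_{i,m+1}$ be the union of the two events obtained by putting $\psi_{b_i,n-1}$ and $\psi_{b_i,n}$ in place of $L_{ij}$. All the events $\mathsf B_{0j}$ and $\mathsf F_{i,m+1}$ are empty.

Start with a stack containing only $0$, and with $j=1$. With $i$ the top of the stack, make one of three moves:
\begin{itemize}[itemsep=0mm]
\item if $\mathsf B_{ij}$ occurs, \emph{pop} $i$ and leave $j$ unchanged;
\item otherwise, if $\mathsf F_{ij}$ occurs, \emph{skip} $j$ and pass to $j+1$;
\item otherwise \emph{push} $j$ and pass to $j+1$.
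\end{itemize}
Repeat until $m+1$ has been pushed, which takes at most $2m+1$ moves. The final stack is $0=j_0<j_1<\dots<j_p<j_{p+1}=m+1$, and neither event occurs for any two consecutive entries.

Call the sequence of moves the \emph{record}. It determines $p$ and the pair $(i,j)$ examined at each move. No record is a proper initial segment of another, so there are at most $3^{2m+1}$ records.

\emph{Step 2: the case $p\le m/2$.} Fix a record with $p\le m/2$. It has at least $m/4$ skips or at least $m/4$ pops.

Suppose it skips a set $J$ of at least $m/4$ indices. If this record occurs, then so does $\mathsf F_{i(j)j}$ for every $j\in J$, where the indices $i(j)<j$ are now deterministic. The event $\mathsf F_{i(j)j}$ depends only on $\xi_0,\dots,\xi_{b_j}$, and it tests $A_j$ against at most two vectors determined by $\xi_0,\dots,\xi_{a_j}$. By the Markov property, for any $\phi\ge0$,
\[
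\mE[\one_{\mathsf F_{i(j)j}}\phi(\xi_{b_j})\mid\xi_0,\dots,\xi_{a_j}]\le U\phi(\xi_{a_j}).
\]
Apply this to the elements of $J$ in decreasing order. The intervals $[a_j-N,b_j+N]$ lie in $[0,n]$ and have disjoint interiors. So, with $\widetilde U=K^NUK^N$ and some integers $k_i\ge0$,
\[
\mE\Bigl[h(\xi_0)f(\xi_n)\prod_{j\in J}\one_{\mathsf F_{i(j)j}}\Bigr]
\le\pi\bigl(h\,K^{k_0}\widetilde UK^{k_1}\cdots\widetilde UK^{k_{|J|}}f\bigr)\le C_018^{-4|J|}\le C_018^{-m}.
\]

Suppose instead that the record pops at least $m/4$ indices. For each popped $i$, a specified event $\mathsf B_{ij(i)}$ occurs, and it depends only on $\xi_{a_i},\dots,\xi_n$. By \eqref{eq:svd} it implies $|\ip{u(A_i)}{v}|<\delta$ for one of at most two vectors $v=s(\psi_{b_i,k})$, and these are determined by $\xi_{b_i},\dots,\xi_n$. We treat the popped indices in increasing order, using the reversed chain, $U'$ and the norm of $H'$. This gives the same bound $C_018^{-m}$.

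Summing over records,
\begin{equation}\label{eq:bad}
\mE[h(\xi_0)f(\xi_n);\ p\le m/2]\le3^{2m+1}C_018^{-m}=3C_02^{-m}.
\end{equation}

\emph{Step 3: the case $p>m/2$.} Let $\mathcal C_j=\{v\in\X:|\ip{s(A_j)}v|\ge\delta^2/2\}$. Suppose $q(A_i)\le\eps$, let $L$ have norm one with $\|Lu(A_i)\|\ge\delta$, and put $G=LA_i/\|A_i\|$. For $v\in\mathcal C_i$ and $c=|\ip{s(A_i)}v|$ we have
\[
Gv=\pm c\,Lu(A_i)+e,\qquad\|e\|\le\eps\le c\delta^2/4 .
\]
Hence $\frac38\delta^4\le\|Gv\|\le\frac54c$. Since $\|{\wedge^2}G\|\le\eps$, \eqref{eq:svd} shows that $G$ multiplies distances in $\mathcal C_i$ by at most $\eps(8/3)^2\delta^{-8}<1/2$. If in addition $|\ip{s(A_j)}{Lu(A_i)}|\ge\delta^2$, then
\[
|\ip{s(A_j)}{Gv}|\ge\tfrac34c\delta^2\ge\tfrac35\delta^2\|Gv\|,
\]
so $G$ maps $\mathcal C_i$ into $\mathcal C_j$.

These conditions hold with $L=L_{ij}/\|L_{ij}\|$ for each pair $(i,j)=(j_k,j_{k+1})$, $1\le k<p$. At time $a_{j_1}$ the trajectories of $x$ and $y$ are in $\mathcal C_{j_1}$. So at time $a_{j_p}$ they are at points $v,v'\in\mathcal C_{j_p}$ with $\dx(v,v')\le2^{1-p}$. Choose the signs so that $\|v-v'\|\le\sqrt2\,2^{1-p}$.

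Finally take $i=j_p$ and $L$ proportional to $\psi_{b_i,k}$, for $k=n-1$ and $k=n$. The corresponding matrices $G_k$ have norm at most one, so
\[
\dx(G_n\cdot v,G_n\cdot v')\le2^{-p},\qquad\Bigl|\log\frac{\|G_kv\|}{\|G_kv'\|}\Bigr|\le\tfrac83\delta^{-4}\|v-v'\|\le8\delta^{-4}2^{-p}.
\]
The difference of the two values of $g$ in $\Delta_n$ is the difference of these two logarithms. Thus $\Delta_n(x,y)\le17\delta^{-4}2^{-m/2}$. As $\mE[h(\xi_0)f(\xi_n)]\le C_0$, this and \eqref{eq:bad} prove \eqref{eq:goal}.
\end{proof}

\section{Transfer Operators}\label{sec:to}

In this section and the next, $M$ is strongly irreducible and contracting. We put $\rho_0=\max\{\kappa,\lambda\}$ and fix $\rho\in(\rho_0,1)$. Constants may depend on $\rho$.

\subsection{Function Space $\G$}

As in \cite{WS}, a point $\om\in\Omega^+=E^{\mathbb N}$ represents the past of the chain, with $\om_0$ the current state. Let $Y=\Omega^+\times\X$ and $Y_\xi=\{(\om,x):\om_0=\xi\}$. Functions of $(\xi,x)$, such as $g$, are regarded as functions on $Y$. The trajectory from $z=(\om,x)\in Y_{\xi_0}$ is $Z_n^z=(\xi_n\cdots\xi_1\om,\ \psi_n\cdot x)$. For a Borel function $w:Y\to\mathbb C$ define
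\[
w^*(\xi)=\sup_{z\in Y_\xi}|w(z)|,\qquad
\osc_nw(\xi)=\sup_{z,z'\in Y_\xi}\mE_\xi\bigl|w(Z_n^z)-w(Z_n^{z'})\bigr|,
\]
\[
[w]=\sum_{n\ge0}\rho^{-n}\|\osc_nw\|_H,\qquad\|w\|=\|w^*\|_H+[w],\qquad|w|_1=\pi(w^*).
\]
Let $\G$ be the space of $w$ with $\|w\|<\infty$, modulo those with $w^*=0$ almost everywhere. The functions of $\om_0$ alone form an isometric copy of $H$ in $\G$, and $|w|_1\le C_0\|w\|$.

For $0<\theta<1$, let $d_\theta(\om,\tilde\om)=\theta^k$, where $k$ is the first index at which $\om$ and $\tilde\om$ differ. For $0<\alpha\le1$, let $\gta$ be the space of Borel functions on $Y$ that are bounded and Lipschitz for $d_\theta+\dx^\alpha$. For finite $E$ this is the space used in \cite{WS}.

\begin{prop}\label{prop:banach}
$\G$ is a Banach space. It contains $\gta$, with continuous inclusion, whenever $\max\{\theta,\rho_0^\alpha\}<\rho$.
\end{prop}

\begin{proof}
If $\sum\|w_k\|<\infty$, then $\sum w_k^*<\infty$ almost everywhere, so $\sum w_k$ converges uniformly on almost every $Y_\xi$. The maps $w\mapsto w^*$ and $w\mapsto\osc_nw$ are countably subadditive, so the series converges in $\G$.

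If $w\in\gta$ has Lipschitz constant one, Jensen's inequality gives
\[
\osc_nw\le\theta^n+(T_n\one)^\alpha\le\theta^n+\kappa^{\alpha n}+\kappa^{(\alpha-1)n}T_n\one .
\]
By Theorem~\ref{thm:contract}, $\|\osc_nw\|_H\le C(\theta^n+\kappa^{\alpha n})$.
\end{proof}

\begin{lemma}\label{lem:mult}
Let $\phi$ be a Borel function on $Y$, and $a,b$ Borel functions on $E$. Suppose that for $z,z'\in Y_\xi$,
\[
|\phi(z)|\le b(\xi),\qquad|\phi(z)-\phi(z')|\le2a(\xi)\min\{1,|g(z)-g(z')|\}.
\]
Then $[\phi w]\le[bw]+C\|aw^*\|_H$.
\end{lemma}

\begin{proof}
On $Y_\xi$ we have $|(\phi w)(z)-(\phi w)(z')|\le b(\xi)|w(z)-w(z')|+|\phi(z)-\phi(z')|w^*(\xi)$. Hence $\osc_n(\phi w)\le\osc_n(bw)+2T_n(aw^*)$. Apply Theorem~\ref{thm:contract} and sum over $n$.
\end{proof}

\subsection{Markovian Transfer Operators on $\G$}

The parametrised transfer operator is
\[
\cL_tw(\om,x)=\int K(\om_0,d\xi)\,e^{t\log\|M(\xi)x\|}\,w(\xi\om,M(\xi)\cdot x).
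\]
Thus $\cL_tw=\cL_0(e^{tg}w)$, and $\cL_t^nw(z)=\mE_\xi[\|\psi_nx\|^tw(Z_n^z)]$ for $z=(\om,x)\in Y_\xi$. Unless stated otherwise, $t$ is purely imaginary. Two trajectories from $Y_\xi$ are always in the same state, so the Markov property gives
\begin{equation}\label{eq:basic}
(\cL_t^nw)^*\le K^nw^*,\qquad\osc_k(\cL_0^nw)\le\osc_{k+n}w,\qquad[\cL_0w]\le\rho[w].
\end{equation}
Put $a_t=\min\{|t|\ell,\,2+|t|\}$. Then $|t|\le a_t$, and $|e^{tv}-1|\le a_t$ for real $v$ with $|v|\le\ell$. By dominated convergence, $a_t\to0$ in both $H$ and $H'$ as $t\to0$.

\begin{thm}[Lasota--Yorke inequality]\label{thm:LY}
The operators $\cL_t$ are bounded on $\G$ and strongly continuous in $t$. For all $n\ge0$,
\begin{align}
[\cL_t^nw]&\le C(1+|t|)\rho^n\|w\|+C\|a_t\|_H|w|_1,\label{eq:LY1}\\
\|\cL_t^nw\|&\le C(1+|t|)\bigl(\rho^n\|w\|+|w|_1\bigr).\label{eq:LY2}
\end{align}
\end{thm}

\begin{proof}
Lemma~\ref{lem:mult} applies to $\phi=e^{tg}$ with $b=1$ and $a=a_t$. With \eqref{eq:basic} it gives $[\cL_tw]\le\rho[w]+C\|a_tw^*\|_H$, and by iteration
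\[
[\cL_t^nw]\le\rho^n[w]+C\sum_{j<n}\rho^{n-1-j}\|a_tK^jw^*\|_H .
\]
By \eqref{G},
\begin{equation}\label{eq:aK}
\|a_tK^jw^*\|_H\le\|a_t\|_H|w|_1+(2+|t|)C_0\lambda^j\|w^*\|_H .
\end{equation}
Since $\lambda<\rho$, this proves \eqref{eq:LY1}. Adding $\|K^nw^*\|_H\le C_0|w|_1+C_0\lambda^n\|w\|$ proves \eqref{eq:LY2}.

For continuity, write $(\cL_{t'+t}-\cL_{t'})w=\cL_{t'}((e^{tg}-1)w)$. Lemma~\ref{lem:mult} with $a=b=a_t$ gives
\begin{equation}\label{eq:small}
\|(e^{tg}-1)w\|\le C\|a_tw\|.
\end{equation}
As $t\to0$ we have $\|a_tw^*\|_H\to0$. For $|t|\le1$,
\[
\|\osc_n(a_tw)\|_H\le\min\{3\|\osc_nw\|_H,\ 2C_0\|a_tw^*\|_H\}.
\]
So $\|a_tw\|\to0$ by dominated convergence.
\end{proof}

\section{Spectral Properties}\label{sec:spec}

By Proposition~\ref{prop:limit}, $Z_n=((\xi_n,\xi_{n-1},\dots),u_n)$ is a stationary Markov chain on $Y$ with transition operator $\cL_0$. Let $\nu$ be the law of $Z_0$, and put $\cQ w=\nu(w)\one$. We have $|\nu(w)|\le|w|_1$.

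\begin{thm}\label{thm:zero}
On $\G$ we have $\|\cL_0^n-\cQ\|\le C\rho^{n/2}$ for all $n\ge0$.
\end{thm}

\begin{proof}
Write $n=j+k$ with $j=\lfloor n/2\rfloor$, and put $f(\xi)=\mE_\xi[\cL_0^jw(Z_0)]$. Then $\pi(f)=\nu(w)$ and $|f|\le K^jw^*$. Also $(\cL_0^jw-f)^*\le\osc_0(\cL_0^jw)\le\osc_jw$. Therefore
\[
(\cL_0^nw-\cQ w)^*\le K^k\osc_jw+|K^kf-\Pi f|,
\]
which has $H$-norm at most $C(\rho^j+\lambda^k)\|w\|$. Finally, $[\cL_0^nw-\cQ w]\le\rho^n[w]$.
\end{proof}

For $t\ne0$ we cannot argue by compactness, because the unit ball of $\G$ need not be compact for $|\cdot|_1$. We find the cancellation directly.

\begin{prop}\label{prop:nonarith}
Let $d\ge2$, and let $I$ be a compact subset of $\mathrm i\R\setminus\{0\}$. There are $C$ and $r<1$ such that $\|\cL_t^n\|\le Cr^n$ for all $t\in I$ and $n\ge0$.
\end{prop}

\begin{proof}
Let $F$ and $G$ be functions of $(\xi_k)_{k\le0}$ and $(\xi_k)_{k\ge0}$ respectively, bounded by one in modulus. They are independent given $\xi_0$. Two applications of the Cauchy--Schwarz inequality give
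\[
\bigl|\mE_\xi[FG\,|\ip us|^t]\bigr|\le k_t(\xi),\qquad
k_t(\xi)^4=\int|c|^t\,d(\nu_\xi^{\otimes2}\otimes\nu_\xi^{*\otimes2}),\qquad
c=\frac{\ip xy\ip{x'}{y'}}{\ip{x'}y\ip x{y'}},
\]
where $x,x'$ have law $\nu_\xi$ and $y,y'$ have law $\nu_\xi^*$.

By properness, $\ip xyx'-\ip{x'}yx$ is almost surely non-zero and not orthogonal to $y'$. So $c\ne1$ almost surely. On the other hand, $c$ is arbitrarily close to $1$ with positive probability: take $x,x'$ near a point $x_0$ of the support of $\nu_\xi$, and $y,y'$ near a point $y_0$ of the support of $\nu_\xi^*$, with $\ip{x_0}{y_0}\ne0$. Thus $|c|^t\ne1$ with positive probability, and $k_t(\xi)<1$. Since $k_t$ is continuous in $t$, we have $k:=\max_{t\in I}\pi(k_t)<1$.

We claim that there are $\eps_n\to0$ such that
\begin{equation}\label{eq:weak}
|\cL_t^{3n}w|_1\le k|w|_1+\eps_n\|w\|,\qquad t\in I .
\end{equation}
Put $v=\cL_t^nw$. By measurable selection, it suffices to bound the modulus of
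\[
J=\mE\bigl[e(\xi_{-n})\,\cL_t^{2n}v(\zeta(\xi_{-n}))\bigr]
\]
uniformly over Borel maps with $|e|=1$ and $\zeta(\xi)\in Y_\xi$. Start a trajectory from $\zeta(\xi_{-n})$ at time $-n$, and let $z=(\om,x)$ be its position at time $0$. Then $J=\mE[F\,\|\psi_nx\|^t\,v(Z_n^z)]$, where $|F|=1$, and $F$ and $z$ are determined by the past.

Let $G$ be $v(Z_n^{\zeta(\xi_0)})$, truncated radially at modulus $|w|_1$. This is a function of $(\xi_k)_{k\ge0}$. By \eqref{eq:LY2}, \eqref{eq:basic} and \eqref{G},
\[
\mE|v(Z_n^z)-G|\le\pi(\osc_nv)+\pi\bigl(|K^nw^*-\Pi w^*|\bigr)\le C\rho^n\|w\|.
\]
Next, $u=\psi_{-n,0}\cdot u_{-n}$, with $u_{-n}$ determined by $(\xi_k)_{k\le-n}$. So $\mE\,\dx(x,u)\le\pi(T_n\one)\to0$. By \eqref{eq:svd} and Proposition~\ref{prop:limit}, $\|\psi_nx\|/\|\psi_n\|\to|\ip us|>0$ in probability, uniformly in $\zeta$. Hence, uniformly in $e$, $\zeta$, $w$ and $t\in I$,
\[
J=\mE\bigl[F\cdot G\|\psi_n\|^t\cdot|\ip us|^t\bigr]+o(1)\|w\|.
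\]
The expectation has modulus at most $k|w|_1$, which proves \eqref{eq:weak}.

By \eqref{eq:LY2} we also have $\|\cL_t^{3n}w\|\le C_1(|w|_1+\rho^{3n}\|w\|)$ for $t\in I$. Put $b=(1-k)/(2C_1)$. For one sufficiently large $n$, the two inequalities show that each $\cL_t^{3n}$, $t\in I$, contracts the equivalent norm $|w|_1+b\|w\|$ by the factor $(1+k)/2$.
\end{proof}

We can now prove the main theorem, whose hypotheses we repeat.

\begin{thm}\label{thm:main}
Let $(\xi_n)$ be a stationary Markov chain on a standard Borel space satisfying \eqref{G}, and let $M:E\to GL(d,\R)$ be measurable, strongly irreducible and contracting. There is $\rho_0<1$ such that the following holds for every $\rho\in(\rho_0,1)$.
\begin{enumerate}
\item For all imaginary $t$, $\cL_t$ is bounded on $\G$. This space contains $\gta$ if $\max\{\theta,\rho_0^\alpha\}<\rho$.
\item There are $t_0>0$, $r<1$ and $C$ such that, for imaginary $t$ with $|t|\le t_0$,
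\[
\cL_t=\beta(t)\cQ(t)+\cR(t).
\]
Here $\cQ(t)$ is a projection of rank one, $\cQ(t)\cR(t)=\cR(t)\cQ(t)=0$, $\|\cR(t)^n\|\le Cr^n$ and $|\beta(t)|>r$. The function $\beta$ is continuous, $\beta(0)=1$ and $\cQ(0)=\cQ$.
\item If $d\ge2$, the spectral radius of $\cL_t$ is less than one for every imaginary $t\ne0$, uniformly on compact sets of such $t$.
\item Under $(\mathrm M_1)$, $\beta'(0)=\gamma$. Under $(\mathrm M_2)$, $\log\beta(t)=\gamma t+\sigma^2t^2/2+o(t^2)$, where $\sigma^2\ge0$, and $\sigma^2>0$ if $d\ge2$.
\item If $\ell$ is bounded, then $\cL_t$ is an entire function of $t\in\mathbb C$, and \textup{(b)} holds in a complex disc about $0$, with $\beta$, $\cQ(t)$ and $\cR(t)$ analytic.
\end{enumerate}
\end{thm}

\begin{proof}
Parts (a) and (c) are contained in Proposition~\ref{prop:banach}, Theorem~\ref{thm:LY} and Proposition~\ref{prop:nonarith}.

(b) The map $t\mapsto\cL_t$ need not be continuous in norm, so we compare a high power of $\cL_t$ with $\cQ$. Let $|t|\le1$. Since $|\|\psi_nx\|^t-1|\le\sum_{j=1}^na_t(\xi_j)$,
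\[
(\cL_t^nw-\cL_0^nw)^*\le\sum_{j=1}^nK^j(a_tK^{n-j}w^*).
\]
For $j<n/2$, \eqref{eq:aK} bounds the $H$-norm of the $j$-th term by $C(\|a_t\|_H+\lambda^{n/2})\|w\|$. For $j\ge n/2$, apply \eqref{G} to the outer $K^j$ and use $\pi(a_tf)\le\|a_t\|_{H'}\|f\|_H$. This gives the bound $C(\|a_t\|_{H'}+\lambda^{n/2})\|w\|$. Combining these with \eqref{eq:LY1} and Theorem~\ref{thm:zero},
\[
\|\cL_t^n-\cQ\|\le Cn\bigl(\rho^{n/2}+\|a_t\|_H+\|a_t\|_{H'}\bigr).
\]
Choosing first $n$ and then $t_0$, we make this as small as we wish for all $|t|\le t_0$.

The resolvent of $\cQ$ is bounded outside the discs $|z|<1/4$ and $|z-1|<1/4$. By the Neumann series, the resolvents of $\cL_t^n$ are uniformly bounded there too. The Riesz projection $\cQ(t)$ of $\cL_t^n$ for the second disc is close to $\cQ$. We may therefore assume that it has rank one and that $|\nu(\cQ(t)\one)|\ge1/2$.

As $\cL_t$ commutes with $\cQ(t)$, it acts on the range of $\cQ(t)$ by a scalar $\beta(t)$, with $|\beta(t)^n|>3/4$. Put $\cR(t)=\cL_t(1-\cQ(t))$. Integrating the resolvent over $|z|=1/4$ gives $\|\cR(t)^{nk}\|\le C4^{-k}$, so we may take $r=4^{-1/n}$. Strong continuity of $\cL_t$ passes to the resolvents and so to $\cQ(t)$. With $h_t=\cQ(t)\one/\nu(\cQ(t)\one)$, it follows that $\beta(t)=\nu(\cL_th_t)$ is continuous.

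(d) Since $\nu$ is invariant and $\nu(h_t)=1$,
\begin{equation}\label{eq:beta}
\beta(t)=\nu(e^{tg}h_t)=\nu(e^{tg})+\nu\bigl((e^{tg}-1)(h_t-1)\bigr).
\end{equation}
The operators $\mathcal S(t)=\sum_{k\ge0}\cL_t^k(1-\cQ(t))$ are uniformly bounded and strongly continuous. They satisfy $\mathcal S(t)(1-\cL_t)=1-\cQ(t)$, whence
\begin{equation}\label{eq:h}
\cQ(t)\one-\one=\mathcal S(t)\cL_0(e^{tg}-1).
\end{equation}
By \eqref{eq:small}, $\|h_t-1\|\le C\|a_t\|_H$. The last term of \eqref{eq:beta} is therefore at most $C\|a_t\|_{H'}\|a_t\|_H\le C\int a_t^2(V+V^{-1})\,d\pi$ in modulus. Under $(\mathrm M_1)$ this is $o(|t|)$, because $a_t^2/|t|\le3\ell$ and $a_t^2/|t|\to0$. So $\beta'(0)=\nu(g)$. We have $\log\|\psi_nu\|=\sum_{j=1}^ng(Z_j)$, and the ergodic theorem and \eqref{eq:norm} give $\nu(g)=\gamma$.

Assume $(\mathrm M_2)$, so that $\ell\in H\cap H'$. Lemma~\ref{lem:mult} with $w=\one$ and $a=b=\ell$ shows that $g\in\G$. With $a=b=a_t\ell$ it shows that $\phi_t=(e^{tg}-1)/t-g$ tends to zero in $\G$. Also $\phi_t^*\le a_t\ell\to0$ in $H'$. By \eqref{eq:h},
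\[
(h_t-1)/t\to\mathcal S(0)\cL_0g=\sum_{k\ge1}\cL_0^k(g-\gamma)\quad\text{in }\G .
\]
Substituting in \eqref{eq:beta} gives the stated expansion, with
\[
\sigma^2=c_0+2\sum_{k\ge1}c_k,\qquad c_k=\nu\bigl((g-\gamma)\cL_0^k(g-\gamma)\bigr).
\]
The covariances $c_k$ decay exponentially, by Theorem~\ref{thm:zero} and because $g^*\in H'$. Hence $\log\|\psi_nu\|$ has variance $n\sigma^2+O(1)$, and $\sigma^2\ge0$. If $\sigma^2=0$ this variance is bounded, so that $|\nu(\cL_t^n\one)|=|\mE\|\psi_nu\|^t|\ge1/2$ for all $n$ and all small $t$. For $d\ge2$ this contradicts (c).

(e) By Lemma~\ref{lem:mult}, multiplication by $g$ is now bounded on $\G$. So $\cL_t=\cL_0e^{tg}$ is entire. The claim follows from Theorem~\ref{thm:zero} and the analytic perturbation theory of a simple isolated eigenvalue \cite[Section VII.1]{Kato}.
\end{proof}

\begin{rmk}\label{rmk:nec}
For strongly irreducible $M$, the other two hypotheses are necessary for (a) and (b). The space $\G$ can be defined without them. If (b) holds at $t=0$, the range of $\cQ(0)$ consists of the constants. Restricting to functions of $\om_0$ and integrating against $\pi$ then gives \eqref{G}. If $\G$ also contains the Lipschitz functions $x\mapsto x_ix_j$, then
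\[
\int\sup_{x,y}\mE_\xi\,\dx(\psi_n\cdot x,\psi_n\cdot y)\,\pi(d\xi)\to0 .
\]
Hence $\mE D(\psi_n\nu_{\xi_0})\to0$, and $q(\psi_n)\to0$ in probability by \eqref{eq:D}.
\end{rmk}

\begin{rmk}
In the setting of \cite{WS} the decomposition restricts to their space. There $\|w^*\|_H$ is equivalent to the supremum norm, and for small $\theta$, $\alpha$ and $|t|$ their Lasota--Yorke inequality reads $\|\cL_t^nw\|_{\theta,\alpha}\le C|w|_\infty+C\delta^n\|w\|_{\theta,\alpha}$, with $\delta<1$. Let $\|w\|_{\theta,\alpha}=1$ and $v_n=\cL_t^n(\cL_t-\beta(t))w$. Part (b) gives $|v_n|_\infty\le Cr^n$, and hence $\|v_{2n}\|_{\theta,\alpha}\le C(r^n+\delta^n)$. So $\beta(t)^{-n}\cL_t^n$ converges geometrically to $\cQ(t)$ on $\gta$ as soon as $|\beta(t)|^2>\max\{r,\delta\}$.
\end{rmk}

\section{Limit Theorems}\label{sec:limit}

\begin{cor}\label{cor:clt}
Assume the hypotheses of Theorem~\ref{thm:main} and $(\mathrm M_2)$. Fix a unit vector $x$ and put $S_n=\log\|\psi_nx\|-n\gamma$. Then $S_n/\sqrt n$ and $(\log\|\psi_n\|-n\gamma)/\sqrt n$ converge in law to $N(0,\sigma^2)$. If $d\ge2$, then for all $a<b$
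\[
\sigma\sqrt{2\pi n}\ \mP(a\le S_n\le b)\to b-a .
\]
\end{cor}

\begin{proof}
We have $\mE\|\psi_nx\|^t=\int\cL_t^n\one(\xi\xi\cdots,x)\,\pi(d\xi)$. For small imaginary $t$ this equals $\beta(t)^nc(t)+O(r^n)$, where $c(t)\to1$ as $t\to0$. The central limit theorems follow from Theorem~\ref{thm:main}(d) and \eqref{eq:norm}.

Let $d\ge2$, and let $\phi$ be continuous and integrable with compactly supported Fourier transform. Then $2\pi\,\mE\phi(S_n)=\int\hat\phi(\tau)\,\mE e^{\mathrm i\tau S_n}\,d\tau$. Away from $\tau=0$ the integrand is exponentially small, by Proposition~\ref{prop:nonarith}. Near $\tau=0$ we have $|\beta(\mathrm i\tau)|\le e^{-\sigma^2\tau^2/4}$. Rescaling $\tau$ by $\sqrt n$ and using dominated convergence gives $\sigma\sqrt{2\pi n}\,\mE\phi(S_n)\to\int\phi$. Convergence on this class of functions implies vague convergence \cite[Section 10.2]{Br}.
\end{proof}

When the top exponent is simple, the algebraic hypotheses can be arranged by passing to a subquotient. For i.i.d.\ products, reductions of this kind appear in \cite{FK,AG,BM}.

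\begin{prop}\label{prop:reduce}
Assume \eqref{G}. Let $M:E\to GL(d,\R)$ be measurable with $\ell\in L^1(\pi)$, and suppose that its top Lyapunov exponent is simple. Then there is a strongly irreducible and contracting $\bar M:E\to GL(\bar d,\R)$, with $1\le\bar d\le d$ and $\bar\ell\le\ell$, whose products $\bar\psi_n$ are such that $\log\|\psi_n\|-\log\|\bar\psi_n\|$ is tight.
\end{prop}

\begin{proof}
Oseledets' theorem gives a top direction $u$, determined by $(\xi_k)_{k\le0}$, and a complementary slow hyperplane $s^\perp$, determined by $(\xi_k)_{k\ge1}$. Both are equivariant. With $u_n=\psi_n\cdot u$, almost surely, for every vector $v$,
\begin{equation}\label{eq:osel}
\frac{\psi_nv}{\|\psi_nu\|}-\frac{\ip sv}{\ip su}\,u_n\to0 .
\end{equation}
Let $F(\xi)$ and $F^*(\xi)$ be the spans of the supports of the conditional laws of $u$ and $s$ given $\xi_0=\xi$. The Markov property gives $M(\xi_1)F(\xi_0)\subset F(\xi_1)$ and $M(\xi_1)^TF^*(\xi_1)\subset F^*(\xi_0)$. By stationarity these are equalities. So $F_0=F\cap(F^*)^\perp$ is also equivariant, and all the dimensions are constant by ergodicity.

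Let $\bar M(\xi_1)$ be the induced map from $(F/F_0)(\xi_0)$ to $(F/F_0)(\xi_1)$, written in orthonormal bases that depend measurably on the pair $(F,F_0)$. It is a function of $\xi_1$ alone, since $(F,F_0)(\xi_0)=M(\xi_1)^{-1}(F,F_0)(\xi_1)$. Clearly $\bar\ell\le\ell$. The image $\bar u_n$ of $u_n$ in the quotient is non-zero, because $\ip us\ne0$, and $\|\bar u_n\|$ is stationary. We have
\[
\|\psi_nu\|\,\|\bar u_n\|\le\|\bar\psi_n\|\le\|\psi_n\|,
\]
so tightness follows from \eqref{eq:osel}. By \eqref{eq:osel} again, $\bar\psi_n/\|\psi_nu\|$ is within $o(1)$ of a map of rank one and norm at least $\|\bar u_n\|$. So $\bar M$ is contracting.

Suppose that $\cW$ is an invariant family for $\bar M$, as in Definition~\ref{def:sic}. Given the whole chain, choose $W_0$ uniformly from $\cW(\xi_0)$, and transport it by $\bar M$. This gives a stationary Markov chain $(\xi_n,W_n)_{n\in\mathbb Z}$. The events $\{\bar u_0\in W_0\}$ and $\{\ip s{W_0}=0\}$ are shift-invariant, so their conditional probabilities given $(\xi_0,W_0)$ are zero or one. By the definitions of $F$ and $F_0$, neither conditional probability can be one. So both events are null.

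As $s$ does not vanish on $W_0$, \eqref{eq:osel} shows that the distance from $\bar u_n$ to $W_n$ tends to zero almost surely. This distance is stationary, so $\bar u_0\in W_0$ almost surely, a contradiction.
\end{proof}

\begin{cor}
Assume \eqref{G} and $(\mathrm M_2)$, and let the top Lyapunov exponent of $M$ be simple. Then $(\log\|\psi_n\|-n\gamma)/\sqrt n$ converges in law to a centred normal distribution. Its variance is positive if $\bar d\ge2$.
\end{cor}

\begin{proof}
By Proposition~\ref{prop:reduce}, $\bar M$ satisfies $(\mathrm M_2)$ and has top exponent $\gamma$. Apply Corollary~\ref{cor:clt} and Theorem~\ref{thm:main}(d) to $\bar M$.
\end{proof}

\end{document}
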